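\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\overline{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Cal}{\operatorname{Cal}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Large Deviations in Approachability and Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's approachability theorem is a law of large numbers for repeated games. We prove the
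corresponding Cram\'er theorem and law of the iterated logarithm. First, we characterize all the
large-deviation rate functions that a player can guarantee in a finite game with vector payoffs. Second,
for a semialgebraic convex target that is approachable without slack, we give a formula for the optimal
exponent of the probability of failure at every small tolerance. Blackwell's reduction to half-spaces can
overestimate this exponent by an arbitrary factor, and our converse uses a topological argument instead.
For polytopes we also obtain the exact almost sure rate of approach. As an application, we show that for
any finite number of outcomes and all small enough $\e$, the optimal exponent for an
$\ell^1$--calibration score above $\e$ is exactly that of a deviation of $\e$ for an average of fair
random signs.
\end{abstract}

\section{Motivation.}

Writing about calibrated forecasts, Fishelson and Mohri~\cite{FM} observe:
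\begin{quote}
{\small As in many adversarial online learning problems, randomization is necessary to attain meaningful
rates (much as a deterministic strategy can be exploited in rock--paper--scissors).}
\end{quote}
A player who randomizes may be unlucky. For this reason the forecaster that Mannor and Stoltz~\cite{MS}
derive from the approachability theorem of Blackwell~\cite{Bla} meets its guarantee only with probability
$1-\delta$. As elsewhere in approachability, the dependence on $\delta$ comes from a martingale inequality.
Such inequalities show that failure is exponentially unlikely. They tell us neither the best exponent nor
which strategy attains it.

In this paper we study these two questions. The answers depend on the game through a single function:
$H(\lambda)$, the logarithm of the value of the zero-sum game with payoff $e^{\lambda\cdot X}$, where $X$ is
the vector payoff. Theorem~\ref{th:char} uses $H$ to characterize all the rate functions that the player can
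guarantee. For a convex target with support function $h$, set
\[
\Lambda(s)=\max_{\|\lambda\|_*\leq s}\bigl\{H(\lambda)-h(\lambda)\bigr\}.
\]
Our main result, Theorem~\ref{th:main}, concerns semialgebraic targets that are approachable without slack.
It states that for all small $\e$, the optimal exponent for the probability of being at distance at least
$\e$ from the target is the Legendre transform $\Lambda^*(\e)$. Theorem~\ref{th:lil} shows that the
curvature of $\Lambda$ at $0$ is the constant in a law of the iterated logarithm, and Theorem~\ref{th:cal}
treats calibration.
\bigskip

The difficulty lies in the converse. A convex set is approachable as soon as every half-space containing it
is. In Cram\'er's theorem, likewise, the probability of leaving a convex set is governed by the most likely
half-space. When control and large deviations are combined, this principle fails
(Example~\ref{ex:half}). We replace it by a bound that holds along every continuous path of dual vectors
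from $0$ to infinity; half-spaces correspond to straight paths.

\section{Setup and formal definition of the exponent.}

A player and Nature have finite action sets $\mathcal I$ and $\mathcal J$. Each pair $(i,j)$ is associated
with a finitely supported distribution $m(i,j)$ on $\R^d$. At round $t$ they simultaneously choose $I_t$
and $J_t$, possibly at random, and a payoff $X_t$ is drawn from $m(I_t,J_t)$. Actions and payoffs are then
observed by both. We write $\sigma$ and $\tau$ for their respective strategies and
$\bX_T=(X_1+\dots+X_T)/T$. The convex hull of the possible payoffs is $K$, the Euclidean norm is
$|\cdot|$, and $D$ is the Euclidean diameter of $K$.

The exponent of a set $F\subset\R^d$ under $\sigma$, and the \emph{rate function} of $\sigma$, are
\[
e_\sigma(F)=\liminf_{T\to\infty}\,-\frac1T\ln\,\sup_\tau\P_{\sigma,\tau}\bigl(\bX_T\in F\bigr),
\qquad
R_\sigma(x)=\sup_{r>0}\,e_\sigma\bigl(\{y:|y-x|<r\}\bigr).
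\]
As in Blackwell's definition of approachability, the same $\sigma$ is used for all horizons. Given a nonempty
closed target $C$ and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, let
$\dist(x)=\min_{c\in C}\|x-c\|$. The \emph{optimal exponent} at tolerance $\e>0$ is
\[
E(\e)=\sup_\sigma\,e_\sigma\bigl(\{\dist\geq\e\}\bigr).
\]

By the minimax theorem we may define
\[
H(\lambda)=\ln\,\min_{p\in\Delta(\mathcal I)}\max_{q\in\Delta(\mathcal J)}\E_{p,q}\bigl[e^{\lambda\cdot X}\bigr]
=\ln\,\max_{q\in\Delta(\mathcal J)}\min_{p\in\Delta(\mathcal I)}\E_{p,q}\bigl[e^{\lambda\cdot X}\bigr],
\]
and we fix optimal mixed actions $p_\lambda$ and $q_\lambda$. The function $H$ is continuous, $H(0)=0$, and
Jensen's inequality gives
\begin{equation}\label{eq:star}
H(c\lambda)\geq c\,H(\lambda)\qquad\text{for all }c\geq1.
\end{equation}
We will use the following form of a standard argument; see Dembo and Zeitouni~\cite[Chapter~4]{DZ}.

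\begin{lemma}\label{lem:cover}
For every $\sigma$, the function $R_\sigma$ is lower semicontinuous and is infinite outside $K$. For every
closed set $F$ and every $\lambda\in\R^d$,
\begin{equation}\label{eq:var}
\limsup_{T\to\infty}\frac1T\ln\,\sup_\tau\E_{\sigma,\tau}\Bigl[e^{T\lambda\cdot\bX_T}\,\ind_{\{\bX_T\in F\}}\Bigr]
\leq\sup_{x\in F}\bigl\{\lambda\cdot x-R_\sigma(x)\bigr\}.
\end{equation}
Moreover $\min R_\sigma=0$ and $\inf_FR_\sigma\leq e_\sigma(F)\leq\inf_{\operatorname{int}F}R_\sigma$.
\end{lemma}

\begin{proof}
The first sentence and the last inequality follow from the definitions. Fix $\eta>0$. Each $x\in F\cap K$ is
the center of an open ball of radius at most $\eta$ whose probability, for all large $T$ and all $\tau$, is
at most $\exp\bigl(-T\min\{R_\sigma(x),1/\eta\}+\eta T\bigr)$. Finitely many of these balls cover $F\cap K$.
Summing over them and letting $\eta\to0$ proves~\eqref{eq:var}. The other claims are the case $\lambda=0$.
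\end{proof}

\section{A geometric characterization of rate functions.}

We say that the player can \emph{guarantee} a function $W$ if $R_\sigma\geq W$ for some $\sigma$. In this
section we describe all such functions. We state the characterization, prove its two directions, and then
specialize it to convex functions.

\subsection{Statement of the characterization.}

Recall that $\lambda$ is a \emph{proximal subgradient} of $V$ at $x$ if $V(x)$ is finite and, for some
$L\geq0$ and all $y$ near $x$,
\begin{equation}\label{eq:prox}
V(y)\geq V(x)+\lambda\cdot(y-x)-L|y-x|^2.
\end{equation}

\begin{definition}
A \emph{B--function} is a function $V:\R^d\to(-\infty,+\infty]$ that is lower semicontinuous, bounded from
below, not identically infinite, and such that
\begin{equation}\label{eq:B}
H(\lambda)\leq\lambda\cdot x-V(x)
\end{equation}
whenever $\lambda$ is a proximal subgradient of $V$ at $x$.
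\end{definition}

The name refers to the B--sets of Blackwell~\cite{Bla}, which characterize approachable closed sets by results
of Hou~\cite{Hou} and Spinat~\cite{Spi}.

\begin{theorem}\label{th:char}
The player can guarantee $W$ if and only if $W\leq V$ for some B--function $V$. More precisely:
\begin{enumerate}
\item[(a)] for every B--function $V$ there is a strategy $\sigma$ with $R_\sigma\geq V$;
\item[(b)] the rate function of every strategy is a B--function.
\end{enumerate}
\end{theorem}

\subsection{Construction of the strategy.}

\begin{proof}[Proof of Theorem~\ref{th:char}(a)]
Let $V_t(x)=\min_y\{V(y)+\sqrt t\,|x-y|^2\}$. The first action is arbitrary. After round $t\geq1$, the player
picks a point $y_t$ attaining the minimum in $V_t(\bX_t)$ and plays $p_{\lambda_t}$, where
\[
\lambda_t=2\sqrt t\,\bigl(\bX_t-y_t\bigr).
\]
Expanding the square shows that $\lambda_t$ is a proximal subgradient of $V$ at $y_t$. Comparing $y_t$ with a
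fixed point $y_0$ at which $V$ is finite gives
$|\bX_t-y_t|^2\leq V(y_0)-\inf V+|\bX_t-y_0|^2$. Hence $|X_{t+1}-y_t|^2\leq c$ for some constant $c$. We have
\begin{align*}
(t+1)V_{t+1}\bigl(\bX_{t+1}\bigr)
&\leq(t+1)V(y_t)+\frac{1}{\sqrt{t+1}}\,\bigl|t(\bX_t-y_t)+(X_{t+1}-y_t)\bigr|^2\\
&\leq tV_t\bigl(\bX_t\bigr)+V(y_t)+\lambda_t\cdot(X_{t+1}-y_t)+c/\sqrt t\\
&\leq tV_t\bigl(\bX_t\bigr)+\lambda_t\cdot X_{t+1}-H(\lambda_t)+c/\sqrt t.
\end{align*}
The second line replaces $\sqrt{t+1}$ by $\sqrt t$ and expands the square, and the third uses~\eqref{eq:B}.
By the choice of $p_{\lambda_t}$, the conditional expectation of
$e^{\lambda_t\cdot X_{t+1}-H(\lambda_t)}$ is at most $1$. Therefore, for some constant $c'$, all $T$, and all
$\tau$,
\begin{equation}\label{eq:mgf}
\E_{\sigma,\tau}\Bigl[e^{TV_T(\bX_T)}\Bigr]\leq e^{c'\sqrt T}.
\end{equation}
Let $a<V(x)$. Then $V>a$ on a ball of some radius $2r$ around $x$. On the ball of radius $r$ we get
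$V_T\geq\min\{a,\ \inf V+\sqrt T\,r^2\}$, which equals $a$ for large $T$. Markov's inequality
and~\eqref{eq:mgf} yield $R_\sigma(x)\geq a$.
\end{proof}

\subsection{Proof of the converse.}

\begin{proof}[Proof of Theorem~\ref{th:char}(b)]
By Lemma~\ref{lem:cover}, only~\eqref{eq:B} has to be checked. Suppose that~\eqref{eq:prox} holds for
$V=R_\sigma$, and put $a=\lambda\cdot x-R_\sigma(x)$. Take $\eta\in(0,1)$ so small that~\eqref{eq:prox} is valid
on the closed ball $F$ of center $x$ and radius $\eta(D+1)$.

Let $G_T$ be the event $|\bX_T-x|<\eta^2$. By definition of $R_\sigma$, along some sequence of horizons $T$,
Nature can give $G_T$ a probability of at least $e^{-TR_\sigma(x)-o(T)}$. Let her do so, and then play
$q_\lambda$ during $N=\lfloor\eta T\rfloor$ more rounds. In each of these rounds the conditional expectation
of $e^{\lambda\cdot X_t}$ is at least $e^{H(\lambda)}$. Hence
\[
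\E\Bigl[e^{(T+N)\lambda\cdot\bX_{T+N}}\,\ind_{G_T}\Bigr]
\geq\exp\Bigl(T\bigl(a-|\lambda|\eta^2+\eta H(\lambda)\bigr)-o(T)\Bigr).
\]
On $G_T$ we have $\bX_{T+N}\in F$. So~\eqref{eq:var} at time $T+N$, together with~\eqref{eq:prox}, gives
\[
a-|\lambda|\eta^2+\eta H(\lambda)\leq(1+\eta)\bigl(a+L\eta^2(D+1)^2\bigr).
\]
We subtract $a$, divide by $\eta$, and let $\eta\to0$ to obtain $H(\lambda)\leq a$.
\end{proof}

\subsection{Two consequences.}

The first one expresses the optimal exponent of an arbitrary target, convex or not.

\begin{corollary}\label{cor:general}
Let $C$ be closed, and let $\overline E(\e)=\sup_V\inf\{V(x):\dist(x)\geq\e\}$, where $V$ ranges over
B--functions. Then $E(\e)=\overline E(\e)$ for all but countably many $\e$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:char} and Lemma~\ref{lem:cover} give $\overline E(\e)\leq E(\e)\leq\overline E(\e')$ for all
$\e'>\e$, and $\overline E$ is nondecreasing.
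\end{proof}

The second one involves the conjugate $V^*(\lambda)=\sup_x\{\lambda\cdot x-V(x)\}$.

\begin{corollary}\label{cor:convex}
Let $V:\R^d\to\R$ be convex and bounded from below. If $H\leq V^*$, then $V$ is a B--function and can be
guaranteed. Otherwise it cannot be guaranteed.
\end{corollary}

\begin{proof}
A proximal subgradient of a convex function is a subgradient, so the right-hand side of~\eqref{eq:B} equals
$V^*(\lambda)$. Conversely, suppose that $R_\sigma\geq V$. Letting Nature play $q_\lambda$ at all rounds
in~\eqref{eq:var} gives $H(\lambda)\leq V^*(\lambda)$.
\end{proof}

\section{Optimal rates of convergence to a convex target.}

In this section $C$ is convex and compact. Compactness costs nothing, since intersecting $C$ with a large cube
does not change $\dist$ on $K$. With $h(\lambda)=\max_{c\in C}\lambda\cdot c$, we set
\[
\Lambda(s)=\max_{\|\lambda\|_*\leq s}\bigl\{H(\lambda)-h(\lambda)\bigr\},
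\qquad
\Lambda^*(\e)=\sup_{s\geq0}\bigl\{s\e-\Lambda(s)\bigr\}.
\]
The function $\Lambda$ is continuous and nonnegative, and $\Lambda(s)/s$ is nondecreasing by~\eqref{eq:star}.
We first bound $E$ from both sides, then show that the bounds meet, and finally turn to almost sure rates.

\subsection{Two bounds on the exponent.}

\begin{lemma}\label{lem:lower}
For all $\e>0$, one has $E(\e)\geq\Lambda^*(\e)$.
\end{lemma}

\begin{proof}
The conjugate of $V=s\dist-\Lambda(s)$ equals $h+\Lambda(s)$ on $\{\|\lambda\|_*\leq s\}$ and is infinite
elsewhere. So $V$ can be guaranteed by Corollary~\ref{cor:convex}, and $E(\e)\geq s\e-\Lambda(s)$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\Gamma\subset\R^d$ be an unbounded continuous path starting at $0$. For all $\e'>\e>0$,
\[
E(\e)\leq\sup_{\lambda\in\Gamma}\bigl\{\e'\|\lambda\|_*+h(\lambda)-H(\lambda)\bigr\}.
\]
\end{lemma}

\begin{proof}
The right-hand side is nonnegative, so we may assume $E(\e)>0$. Take $0<a<E(\e)$ and a strategy with
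$e_\sigma(\{\dist\geq\e\})>a$. By Lemma~\ref{lem:cover}, the set $Z=\{R_\sigma\leq a\}$ is nonempty, compact,
and contained in $\{\dist\leq\e\}$. In particular,
\begin{equation}\label{eq:Z}
\lambda\cdot x\leq h(\lambda)+\e\|\lambda\|_*\qquad\text{for all }x\in Z\text{ and }\lambda\in\R^d.
\end{equation}
Consider the two continuous functions
\[
f(\lambda)=\max_{x\in Z}\bigl\{\lambda\cdot x-R_\sigma(x)\bigr\},
\qquad
g(\lambda)=h(\lambda)+\e'\|\lambda\|_*-a.
\]
We have $f(0)=0>g(0)$, while~\eqref{eq:Z} shows that $f<g$ far from the origin. Hence
$f(\lambda)=g(\lambda)$ for some $\lambda\in\Gamma\setminus\{0\}$. Let $x$ attain the maximum in
$f(\lambda)$. By~\eqref{eq:Z},
\[
R_\sigma(x)=\lambda\cdot x-g(\lambda)\leq a-(\e'-\e)\|\lambda\|_*<a.
\]
We claim that $R_\sigma(y)\geq R_\sigma(x)+\lambda\cdot(y-x)$ for all $y$ near $x$. For $y\in Z$ this is the
maximality of $x$. For $y\notin Z$ the left-hand side exceeds $a$, while the right-hand side is smaller than
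$a$ when $y$ is close to $x$.

Thus $\lambda$ is a proximal subgradient of $R_\sigma$ at $x$. Theorem~\ref{th:char}(b) gives
$H(\lambda)\leq f(\lambda)=g(\lambda)$, that is, $a\leq\e'\|\lambda\|_*+h(\lambda)-H(\lambda)$.
\end{proof}

\subsection{The exact exponent.}

If $C$ is approachable, the value of the game with payoff $\lambda\cdot X$ is at most $h(\lambda)$ for every
$\lambda$ (Blackwell~\cite{Bla}). Hoeffding's lemma then gives $H(\lambda)\leq h(\lambda)+D^2|\lambda|^2/8$, so
that
\begin{equation}\label{eq:quad}
\Lambda(s)=O(s^2).
\end{equation}
We say that $C$ has \emph{slack} if $\Lambda(s)=0$ for some $s>0$. In that case $E(\e)\geq s\e$ by
Lemma~\ref{lem:lower}, which is far above the Gaussian order $\e^2$. There is no slack if, for some vector $n$
and some mixed action of Nature, $n\cdot X$ is nonconstant with mean at least $h(n)$ whatever the player
does; this follows from the strict form of Jensen's inequality. Regret minimization in matching pennies is an
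example.

\begin{theorem}\label{th:main}
Assume that $C$ and the norm are semialgebraic, and that $C$ is approachable without slack. There exists
$\e_0>0$ such that
\[
E(\e)=\Lambda^*(\e)\qquad\text{for all }0<\e<\e_0.
\]
A single strategy is optimal for all these $\e$: for some constant $c$, all $T$, and all $\tau$,
\[
\P_{\sigma,\tau}\bigl(\dist(\bX_T)\geq\e\bigr)\leq\exp\bigl(-T\Lambda^*(\e)+c\sqrt T\bigr).
\]
\end{theorem}

The proof uses the following facts on globally subanalytic functions, for which we refer to van den Dries and
Miller~\cite{DM}. This class contains the semialgebraic functions and the restrictions of analytic functions
to compact cubes. It is stable under composition, minimization, and maximization, and maximizers can be
selected within it. Any such function on $(0,1]$ is, on some interval $(0,s_0]$, monotone and of class $C^2$,
with a second derivative of constant sign (possibly zero). Near $0$, it either vanishes or is equivalent to
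$cs^\alpha$ with $c\neq0$ and $\alpha$ rational.

\begin{proof}
The restriction of $H$ to a cube is globally subanalytic. So is $\Lambda$ on $[0,1]$, and so is some choice
$\gamma(s)$ of a maximizer in its definition. Since $\Lambda(s)>0$, inequality~\eqref{eq:star} forces
$\|\gamma(s)\|_*=s$. Choose $s_0$ such that $\gamma$ is continuous on $[0,s_0]$ and $\Lambda''$ has constant
sign on $(0,s_0]$. Strict concavity would make $\Lambda(s)/s$ strictly decreasing, so $\Lambda$ is convex on
$[0,s_0]$.

Let $\e_0=\Lambda(s_0)/s_0$. For $\e\leq\e_0$ and $s\geq s_0$ we have $s\e-\Lambda(s)\leq0$. Hence, on
$[0,\e_0]$,
\[
\Lambda^*(\e)=\max_{0\leq s\leq s_0}\bigl\{s\e-\Lambda(s)\bigr\},
\]
which is a continuous function of $\e$.

For the upper bound, extend $\gamma$ by $\gamma(s)=(s/s_0)\gamma(s_0)$ for $s\geq s_0$, and apply
Lemma~\ref{lem:path} to this path with $\e<\e'<\e_0$. For $s\leq s_0$, the quantity in braces equals
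$s\e'-\Lambda(s)$. For $s\geq s_0$, it is at most $s(\e'-\e_0)\leq0$ by~\eqref{eq:star}. So
$E(\e)\leq\Lambda^*(\e')$, and we let $\e'$ decrease to $\e$.

For the strategy, let $G(\lambda)=h(\lambda)+\Lambda(\|\lambda\|_*)$ when $\|\lambda\|_*\leq s_0$, and
$G(\lambda)=+\infty$ otherwise. This function is convex and lower semicontinuous, and $G\geq H$. Its conjugate
is
\[
V(x)=\max_{0\leq s\leq s_0}\bigl\{s\dist(x)-\Lambda(s)\bigr\}\geq0,
\]
so $V^*=G$ and $V$ is a B--function by Corollary~\ref{cor:convex}. If $L$ is a Euclidean Lipschitz constant of
$V$, then $V_T\geq V-L^2/(4\sqrt T)$. Since $V\geq\Lambda^*(\e)$ on $\{\dist\geq\e\}$, the stated bound follows
from~\eqref{eq:mgf} and Markov's inequality.
\end{proof}

For every approachable semialgebraic $C$ and semialgebraic norm, \eqref{eq:quad} and the facts recalled above
show that the limit
\[
v=\lim_{s\to0}\frac{2\Lambda(s)}{s^2}
\]
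exists and is finite. It plays the role of a variance: when $v>0$, Theorem~\ref{th:main} gives
$E(\e)\sim\e^2/(2v)$ as $\e\to0$.

\subsection{Examples.}

In the three examples Nature has a single action and $C=\{0\}$. We write $\kl(x,y)$ for the relative entropy
between Bernoulli distributions of parameters $x$ and $y$, with $\kl(x,y)=+\infty$ if $x>1$.

\begin{example}[Half-spaces do not give the exponent]\label{ex:half}
Fix $\beta>0$ and the Euclidean norm on $\R^2$. Action 1 pays $(0,1)$, and action 2 pays $(\pm1,-\beta)$ with a
fair sign. Then
\[
H(\lambda)=\min\bigl\{\lambda_2,\ \ln\cosh\lambda_1-\beta\lambda_2\bigr\}\leq\frac{\ln\cosh\lambda_1}{1+\beta},
\]
with equality when $\lambda_2$ equals the right-hand side. So $v=1/(1+\beta)$ and
$E(\e)\sim(1+\beta)\e^2/2$. Now consider a single half-space $\{x:n\cdot x\geq\e\}$ with $|n|=1$. If
$n_2<\e$, action 1 avoids it surely. Otherwise action 2 avoids it with exponent at least
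$(1+\beta)^2\e^2/2$, by Hoeffding's inequality. The ratio of the two exponents is unbounded as $\beta$ grows.
\end{example}

\begin{example}[Forecasting Nature is not enough]
Action $i\in\{1,\dots,d\}$ pays the $i$--th basis vector with a fair sign, and the norm is $\ell^\infty$. Then
$H(\lambda)=\min_i\ln\cosh\lambda_i$ and $\Lambda(s)=\ln\cosh(s/d)$, so
$E(\e)=\kl\bigl((1+d\e)/2,\,1/2\bigr)$ for small $\e$. Consider a strategy that ignores its own payoffs, such as
one that responds to calibrated forecasts of Nature's actions (see Perchet~\cite{Per}). It uses some action at
least $T/d$ times, independently of the signs. The first $\lceil T/d\rceil$ signs of that action sum to at
least $\e T$ with probability $e^{-TE(\e)/d+o(T)}$, and the others have a nonnegative sum with probability at
least $1/2$. Its exponent is thus at most $E(\e)/d$.
\end{example}

\begin{example}[The tolerance must be small]
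Let the player have a single action, with a centered payoff taking the values $1$, $-1/2$, and $-2$, the last
one with a very small probability. By Cram\'er's theorem $E$ is the minimum of the exponents of the two tails.
It is finite on $(0,2)$ and jumps at $\e=1$, so it cannot equal the convex function $\Lambda^*$ everywhere.
\end{example}

\subsection{A law of the iterated logarithm.}

\begin{theorem}\label{th:lil}
Let $C$ be an approachable polytope, let the norm be Euclidean, and put
\[
\mathcal L=\limsup_{T\to\infty}\ \frac{T\dist(\bX_T)^2}{2\ln\ln T}.
\]
For every $w>v$, the player has a strategy such that $\mathcal L\leq w$ a.s.\ against all strategies of
Nature. For every $w<v$, Nature has a strategy such that $\mathcal L\geq w$ a.s.\ against all strategies of
the player.
\end{theorem}

\begin{proof}
\emph{The player's strategy.} Choose $w'\in(v,w)$ and $s_1>0$ such that $\Lambda(s)\leq w's^2/2$ for
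$s\leq s_1$. Let
\[
V(x)=\max_{|\lambda|\leq s_1}\bigl\{\lambda\cdot x-h(\lambda)-w|\lambda|^2/2\bigr\}.
\]
The maximizer $\lambda(x)=\nabla V(x)$ is $(1/w)$--Lipschitz and has norm $\min\{s_1,\dist(x)/w\}$. Moreover
$0\leq V\leq\dist^2/(2w)$, with equality on the right when $\dist\leq ws_1$. Hence
$(w-w')|\lambda(x)|^2/2\geq\kappa V(x)$ on $K$, for some $\kappa\in(0,1)$.

At round $t+1$ the player uses $p_{\lambda_t}$ with $\lambda_t=\lambda(\bX_t)$. With $Z_t=tV(\bX_t)$ and
$c=D^2/(2w)$, the smoothness of $V$ gives
\[
Z_{t+1}\leq Z_t+\lambda_t\cdot X_{t+1}-h(\lambda_t)-w|\lambda_t|^2/2+c/t.
\]
Since $H(\lambda_t)\leq h(\lambda_t)+w'|\lambda_t|^2/2$, we obtain
\[
\E\bigl[e^{Z_{t+1}}\bigm|\text{past}\bigr]\leq\exp\bigl((1-\kappa/t)Z_t+c/t\bigr).
\]
By Jensen's inequality, $a_t=\ln\E[e^{Z_t}]$ satisfies $a_{t+1}\leq(1-\kappa/t)a_t+c/t$, so it is bounded. Also,
$\exp\bigl(Z_t-c\sum_{u<t}1/u\bigr)$ is a supermartingale. By the maximal inequality, $Z_t$ exceeds
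$\ln k+2\ln\ln k$ for some $t\in[2^k,2^{k+1}]$ with probability $O\bigl(1/(k\ln^2k)\bigr)$. The Borel--Cantelli
lemma gives $\limsup Z_t/\ln\ln t\leq1$ a.s. Then $V(\bX_t)\to0$, so eventually
$Z_t=t\dist(\bX_t)^2/(2w)$, and $\mathcal L\leq w$.
\medskip

\emph{Nature's strategy.} We may assume $0<w<w'<w''<v$. Then $C$ has no slack, and we take $\gamma$ as in the
proof of Theorem~\ref{th:main}. The affine function
\[
\ell_s(x)=\bigl(\gamma(s)\cdot x-h(\gamma(s))\bigr)/s
\]
is $1$--Lipschitz and is at most $\dist(x)$. For each vertex $z$ of $C$, the function $s\mapsto-\ell_s(z)$ is
nonnegative, bounded, and monotone near $0$. Hence $-\ell_{s'}(z)\leq-2\ell_s(z)$ whenever $0<s'\leq s$ and $s$
is small. This extends to $C$ by linearity, and projecting onto $C$ gives
\begin{equation}\label{eq:compare}
-\ell_{s'}(x)\leq-2\ell_s(x)+3\dist(x)\qquad\text{for all }x\in\R^d.
\end{equation}

Fix $M\geq4$ and set
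\[
s_k=M^{-k},\qquad r_k=\frac{\ln k}{s_k},\qquad N_k=\Bigl\lceil\frac{4\ln k}{(w''-w')s_k^2}\Bigr\rceil.
\]
Nature proceeds in regimes $k=k_0,k_0+1,\dots$, with $k_0$ large. Regime $k$ lasts $N_k$ rounds and ends at
time $T_k$, and she plays $q_{\gamma(s_k)}$ throughout it. For large $k$ we have $T_k\leq2N_k$, and
$\ln\ln T_k\sim\ln k$. In regime $k$, the variables $Y=\ell_{s_k}(X_t)$ are bounded in absolute value by a
constant $B$ and satisfy
\begin{equation}\label{eq:sub}
\E\bigl[e^{s_kY}\bigm|\text{past}\bigr]\geq e^{\Lambda(s_k)}\geq e^{w''s_k^2/2}.
\end{equation}
Let $S_n$ be the sum of the first $n$ of them. Below, $c_1,\dots,c_4$ do not depend on $M$ or $k$.

Call regime $k$ successful if $S_n\geq r_k+w's_kn/2$ for some $n\leq N_k$. By~\eqref{eq:sub},
$\exp(s_kS_n-w''s_k^2n/2)$ is a submartingale starting from $1$. Stopped at the first such $n$, it is at most
$ke^{s_kB}$. If there is no such $n$, its value at $N_k$ is at most $1/k$. So the conditional probability of
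success is at least $(1-1/k)e^{-s_kB}/k$. By the conditional Borel--Cantelli lemma, a.s.\ infinitely many
regimes are successful.

It remains to control the deficit $U_k=-T_{k-1}\,\ell_{s_k}(\bX_{T_{k-1}})$ inherited by regime $k$.
By~\eqref{eq:sub} and Hoeffding's lemma, each $Y$ has conditional mean at least $-s_kB^2/2$. The
Hoeffding--Azuma inequality and the Borel--Cantelli lemma then show that a.s.\ $S_{N_k}\geq-c_1r_k$ for all
large $k$. We may work on the event $\mathcal L\leq v$, on which $T_k\dist(\bX_{T_k})\leq c_2r_k$ for large $k$.
Then~\eqref{eq:compare} gives
\[
U_{k+1}\leq2(U_k+c_1r_k)+3c_2r_k.
\]
As $r_{k+1}\geq Mr_k$, it follows that $U_k\leq c_3r_k/M$ for large $k$. We also have
$s_kT_{k-1}=O(r_k/M^2)$. Thus, at the time $T=T_{k-1}+n$ of a success,
\[
T\dist(\bX_T)\geq S_n-U_k\geq\Bigl(1-\frac{c_4}{M}\Bigr)r_k+\frac{w's_kT}{2}
\geq\sqrt{2\Bigl(1-\frac{c_4}{M}\Bigr)w'\,T\ln k}\,,
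\]
where $M$ is chosen so that $(1-c_4/M)w'\geq w$. Since $\ln\ln T\leq\ln\ln T_k\sim\ln k$, we conclude that
$\mathcal L\geq w$.
\end{proof}

\section{Application to calibration.}

\subsection{The optimal exponent of the $\ell^1$--calibration score.}

Let $\cA$ be a set of $A\geq2$ outcomes. At each round a forecaster picks $P_t\in\Delta(\cA)$ while Nature picks
$a_t\in\cA$. With $\delta_a$ the Dirac mass at $a$, the $\ell^1$--calibration score and its optimal exponent are
\begin{align*}
\Cal_T&=\sum_p\Biggl\|\frac1T\sum_{t=1}^T\ind_{\{P_t=p\}}\bigl(\delta_{a_t}-p\bigr)\Biggr\|_1,\\
E_A(\e)&=\sup_\sigma\,\liminf_{T\to\infty}\,-\frac1T\ln\,\sup_\tau\P_{\sigma,\tau}(\Cal_T\geq\e).
\end{align*}
The answer involves the finite set $\Theta_A$ of the values of zero--one matrix games with $A$ rows. These are
the numbers $\max_{q\in\Delta(\cA)}\min_{S\in\cS}q(S)$, where $\cS$ is a nonempty family of subsets of $\cA$.
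For $\e\geq0$ define
\[
\kappa_A(\e)=\min_{\theta\in\Theta_A}\kl(\theta+\e/2,\ \theta),
\]
and let $\underline\kappa_A$ be the lower convex envelope of $\kappa_A$.

\begin{theorem}\label{th:cal}
For all $\e>0$, one has $\underline\kappa_A(\e)\leq E_A(\e)\leq\kappa_A(\e)$. If $A=2$, or if
$\e\leq(A+1)^{-(A+1)/2}$, then
\[
E_A(\e)=\kl\Bigl(\frac{1+\e}{2},\ \frac12\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\theta\in\Theta_A$ come from a family $\cS$ and an optimal $q$. Nature draws the
outcomes independently from $q$. For each forecast $p$, pick $S_p\in\cS$ with $p(S_p)\leq\theta$. Then
\[
\Cal_T\geq\frac2T\sum_{t=1}^T\bigl(\ind_{\{a_t\in S_{P_t}\}}-\theta\bigr),
\]
and each indicator equals $1$ with conditional probability at least $\theta$. Comparison with a binomial tail
gives $E_A(\e)\leq\kl(\theta+\e/2,\theta)$.
\medskip

\emph{Lower bound.} We use the vector-valued game of Mannor and Stoltz~\cite{MS}. Take a grid $p_1,\dots,p_N$
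within $\ell^1$--distance $\eta$ of every point of $\Delta(\cA)$. The payoff of $(k,a)$ lies in $(\R^A)^N$; its
$k$--th block is $\delta_a-p_k$ and its other blocks vanish. For $C=\{0\}$ and the $\ell^1$--norm we have
$\dist(\bX_T)=\Cal_T$, and
\[
H(\lambda)=\max_q\min_k\Bigl\{\ln\sum_aq(a)e^{\lambda_k(a)}-\lambda_k\cdot p_k\Bigr\}.
\]
Fix $s>0$ and let $\psi(y)=\ln(1-y+ye^{2s})$, an increasing and strictly concave function. The quantity in
braces is convex in $\lambda_k$. On $[-s,s]^A$ it is therefore maximal at some vertex $s(2\ind_S-1)$, where it
equals $\psi(q(S))-2sp_k(S)$. Rounding to the grid and applying the minimax theorem, we get
\[
\Lambda(s)\leq s\eta+\max_q\min_p\max_S\bigl\{\psi(q(S))-2sp(S)\bigr\}=s\eta+\max_{q,\mu}\Phi(q,\mu).
\]
Here $\mu$ ranges over the distributions on subsets of $\cA$, and
\[
\Phi(q,\mu)=\sum_S\mu_S\,\psi(q(S))-2s\max_ac_\mu(a),\qquad c_\mu(a)=\sum_{S\ni a}\mu_S.
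\]

Let $(q,\mu)$ maximize $\Phi$, and let $\cA'$ be the support of $q$. Intersecting all sets with $\cA'$ does not
decrease $\Phi$, so we may assume that they are subsets of $\cA'$. Then $c_\mu$ is constant on $\cA'$: if
$c_\mu(a)$ were not maximal, moving a little mass from a set $S\not\ni a$ to $S\cup\{a\}$ would increase $\Phi$.
The distributions on subsets of $\cA'$ for which $c_\mu$ is constant on $\cA'$ form a polytope $\Pi$, on which
$\Phi(q,\cdot)$ is linear. We may thus take $\mu$ to be a vertex of $\Pi$. Let $\theta$ be the constant value of
$c_\mu$.

The first-order condition in $q$ says that $\sum_{S\ni a}\mu_S\psi'(q(S))$ does not depend on $a\in\cA'$. So the
distribution proportional to $\mu_S\psi'(q(S))$ belongs to $\Pi$. It has the same support as the vertex $\mu$,
hence equals $\mu$. It follows that $q(S)$ is the same for all $S$ in this support, and its value is
$\sum_S\mu_Sq(S)=\theta$. Therefore $(q,\mu)$ is a saddle point of the zero--one game whose columns are these
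sets, and $\theta\in\Theta_A$. We have proved that
\[
\Lambda(s)\leq s\eta+\max_{\theta\in\Theta_A}\varphi_\theta(s),\qquad
\varphi_\theta(s)=\ln\bigl(1-\theta+\theta e^{2s}\bigr)-2s\theta.
\]
Lemma~\ref{lem:lower} does not require $C$ to be approachable. Applying it and letting $\eta\to0$ gives
\begin{equation}\label{eq:callower}
E_A(\e)\geq\sup_{s\geq0}\Bigl\{s\e-\max_{\theta\in\Theta_A}\varphi_\theta(s)\Bigr\}=\underline\kappa_A(\e),
\end{equation}
because $\varphi_\theta$ is the Legendre transform of $\e\mapsto\kl(\theta+\e/2,\theta)$.
\medskip

\emph{The exact value.} For $A=2$ we have $\Theta_2=\{0,1/2,1\}$, so $\kappa_2$ is convex and has the stated
form. In general $1/2\in\Theta_A$, which gives the upper bound.

Each $\theta\in\Theta_A$ is the value of a linear program in $A+1$ variables with coefficients in $\{0,\pm1\}$.
By Cramer's rule and Hadamard's inequality, it is a fraction with denominator at most $(A+1)^{(A+1)/2}$. Under
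our assumption on $\e$, the number $b=1-2\theta$ thus satisfies $b\leq0$ or $b\geq\e$. Take $s$ with
$\tanh s=\e$, so that $0\leq s-\e\leq\e^3/2$. A direct computation gives
\[
\varphi_\theta(s)-\ln\cosh s=\ln(1-b\e)+bs.
\]
If $b\leq0$, this is at most $b(s-\e)\leq0$. If $b\geq\e$, it is at most $b(s-\e)-b^2\e^2/2\leq0$.
So~\eqref{eq:callower} yields $E_A(\e)\geq s\e-\ln\cosh s=\kl\bigl((1+\e)/2,\,1/2\bigr)$.
\end{proof}

\subsection{Comparison to previous results.}

\subsubsection{Calibration.}

For fixed $A$, the bound of Mannor and Stoltz~\cite{MS} gives an exponent of order $\e^{A+1}$. The order $\e^2$
can be obtained by standard means, for instance with exponential weights over the sign patterns of their game.
What Theorem~\ref{th:cal} adds is the exact value. The recent work of Dagan et al.~\cite{Dag}, Peng~\cite{Peng},
and Fishelson and Mohri~\cite{FM} concerns a different quantity, the horizon needed to make the typical score
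small.

Sandroni~\cite{San} showed that an ignorant forecaster can pass a test as reliably as one who announces the
true probabilities. For calibration he can do strictly better. On the worst i.i.d.\ source, the truthful
forecaster has exponent
\[
\min_{\theta\in[0,1]}\kl(\theta+\e/2,\ \theta)=\e^2/2+\e^4/36+O(\e^6);
\]
see Fedotov, Harremo\"es, and Tops{\o}e~\cite{FHT} for this expansion. For fixed $A$, Theorem~\ref{th:cal} gives
$\e^2/2+\e^4/12+O(\e^6)$ against every strategy of Nature. For fixed $\e<2$ the advantage vanishes as
$A\to\infty$, since the truthful exponent is convex in $\e$ and $\Theta_A$ contains all the fractions $k/A$.

\subsubsection{Approachability.}

Exponential bounds for Blackwell's strategy are classical; see Cesa-Bianchi and Lugosi~\cite{CL} and
Perchet~\cite{Per}. Perchet and Mannor~\cite{PM} study the order of magnitude of the expected distance. We know
of no earlier determination of the optimal exponent or of the optimal almost sure constant.

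Several of our tools have antecedents. Theorem~\ref{th:char} is modeled on the theory of
B--sets~\cite{Bla,Hou,Spi}, and its strategy is a potential-based one in the spirit of Hart and
Mas-Colell~\cite{HM}. As Soulaimani, Quincampoix, and Sorin~\cite{AQS} related B--sets to differential games,
and Dupuis and Kushner~\cite{DK} studied the minimization of escape probabilities of controlled processes by
large deviations. In that language, \eqref{eq:B} is a Hamilton--Jacobi inequality and
Corollary~\ref{cor:convex} is a counterpart of Hopf's formula (Bardi and Evans~\cite{BE}).
Lemma~\ref{lem:path} has the form of the mountain pass principle of Ambrosetti and Rabinowitz~\cite{AR}.

\subsubsection{What remains open.}

For targets with slack, or for large tolerances, we have the variational formula of
Corollary~\ref{cor:general} and the bounds of Lemmas~\ref{lem:lower} and~\ref{lem:path}, but no closed form.
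Theorem~\ref{th:cal} does not determine $E_A$ on the intervals where $\kappa_A$ differs from its convex
envelope. Finally, Lemma~\ref{lem:path} uses the fact that one strategy serves all horizons. We do not know
whether a player who is told the horizon can beat the exponent of Theorem~\ref{th:main}. He cannot beat the
exact value in Theorem~\ref{th:cal}, whose upper bound applies to each horizon separately.

\end{document}
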